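# Spectral Universality in Deep Networks at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennington, Schoenholz and Ganguli found that the Jacobian spectrum of a critical orthogonal network with a smooth nonlinearity has a universal limit when the width $N$ tends to infinity first and the depth $L$ second. We prove that for sigmoidal nonlinearities, depth alone produces universality. For every $N\ge3$, the joint law of all singular values converges to an explicit law, built from Brownian motion on $SL(N-1,\mathbb R)$, that does not depend on the nonlinearity. The error in a transport distance is $O(L^{-1/2}+N^{-1/2}L^{-1/4})$, uniformly in the width, and the exponent of the first term is optimal. When $L\gg N^2$, the approximation resolves the spacings between singular values. The original universal law follows along every joint limit $N,L\to\infty$, for both sigmoids and smoothed ReLUs. At finite width these two families have different behavior.

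## 1 INTRODUCTION

Deep networks can train much faster when the singular values of their input-output Jacobian are concentrated at initialization [2, 3]. This led Pennington, Schoenholz and Ganguli [1] to study orthogonal networks tuned so that the squared singular values keep mean one and variance $\sigma_0^2$ as the depth grows. For smooth nonlinearities they obtained a single limiting law, with S-transform $e^{-\sigma_0^2z}$. Their calculation takes the width to infinity first. The free product formula on which it rests was later proved at fixed depth by Collins and Hayase [4] and by Pastur [5].

Other orders of limits have been studied in related models. Proportional depth and width are treated for independent weights in [6, 7], and [8] reaches the same limiting law from a linear Gaussian network by a sequential limit. Residual networks of finite width have diffusion limits [9, 10]. For orthogonal networks, finite width has been studied through expansions in $1/N$ [11, 12]. The expansion in [12] requires, for tanh, a pre-activation variance much larger than $1/N$. In the scaling of [1], this means $L\ll N^2$.

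Is large width needed for universality at all? We show that for sigmoids it is not. We identify a universal random matrix $J_N^\infty$ for each $N\ge3$, and we bound the distance between its singular values and those of the actual Jacobian, with no relation assumed between $N$ and $L$ (Theorem 2). This replaces a limiting density by a joint law of all singular values, and an iterated limit by a non-asymptotic estimate. Complete proofs are in the supplementary material (SM).

## 2 PRELIMINARIES

### 2.1 Problem Setup

The network and its Jacobian are
$$h^l=\sigma_wO_lx^{l-1}+\sigma_bg_l,\qquad x^l=\phi(h^l),\qquad J=\frac{\partial x^L}{\partial x^0}.$$
The $O_l$ are Haar distributed on $O(N)$, the $g_l$ are standard Gaussian vectors, and all are independent. Throughout, $N\ge3$, $n=N-1$, $\varepsilon=L^{-1/2}$, and $\mathsf g$ is a standard Gaussian scalar.

For an $m\times m$ matrix with singular values $s_1\ge\dots\ge s_m$, put
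$$|M|_p=\Big(\frac1m\sum_is_i(M)^p\Big)^{1/p},\qquad \|M\|_p=(\mathbb E|M|_p^p)^{1/p}.$$
We write $\operatorname{tr}=\frac1m\operatorname{Tr}$, and use $\|\cdot\|_F$ for the Frobenius norm and $|v|$ for the length of a vector. We compare random spectra by
$$\mathcal W(M,M')=\inf\mathbb E\,\frac1m\sum_i|s_i(M)-s_i(M')|,$$
$$d(M,M')=\inf\mathbb E\min\Big\{1,\frac1m\sum_i|s_i(M)-s_i(M')|\Big\},$$
where the infima are over couplings. Both are metrics on laws of singular value vectors. By Mirsky's inequality, the average in these formulas is at most $|M-M'|_1$.

### 2.2 Review of the Double Scaling Limit

Fix $\sigma_0>0$ and let $\mu_k=\mathbb E\,\phi'(\sqrt q\,\mathsf g)^{2k}$. Following [1], choose the parameters and the input so that
$$L\Big(\frac{\mu_2}{\mu_1^2}-1\Big)=\sigma_0^2,\qquad \sigma_w^2\mu_1=1,\qquad q=\sigma_w^2\,\mathbb E\phi(\sqrt q\,\mathsf g)^2+\sigma_b^2=\frac{\sigma_w^2|x^0|^2}{N}+\sigma_b^2.\tag{1}$$
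We take the smallest positive solution $q$ of the first equation. These are the infinite-width prescriptions, and we use them unchanged at every width.

Let $\nu$ be the law with S-transform $e^{-\sigma_0^2z}$. It is compactly supported; see [14, 8]. We use Voiculescu's asymptotic freeness theorem in its orthogonal form [15]. It implies that, for a fixed number of bounded symmetric matrices with limiting spectra, conjugated by independent Haar matrices, the empirical law of the squared singular values of the product converges in probability. The S-transform of the limit is the product of the S-transforms of the squared factors.

### 2.3 Review of Matrix Brownian Motion

Let $\Gamma_t$ be Brownian motion in the traceless real $n\times n$ matrices, with variance $\gamma t$ in each orthonormal coordinate, where
$$\gamma=\frac{2n}{(n-1)(n+2)}\in\Big[\frac1n,\frac2n\Big].$$
The Stratonovich equation $d\widehat B=(\circ\, d\Gamma)\widehat B$, with $\widehat B_0=I$, defines Brownian motion on $SL(n,\mathbb R)$. Its log singular values form a Dyson-type diffusion with hyperbolic cotangent repulsion [13]. We use the normalization
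$$B_t=e^{-t/2}\widehat B_t.$$

## 3 A DIMENSION-FREE COMPARISON FOR MATRIX PRODUCTS

Our main tool is a Berry–Esseen bound for the whole vector of singular values.

**Theorem 1.** *Let $n\ge2$ and $X_l=U_l^T\bar X_lU_l$, where the $U_l$ are independent Haar matrices in $O(n)$ and the $\bar X_l$ are deterministic, symmetric and traceless, with operator norm at most $1/2$. Put $\chi_l=|\bar X_l|_{32}$. If $\sum_l\chi_l^2\le K$ and $K^{-1}\le t\le K$, then*
$$\mathcal W\big((I+X_1)\cdots(I+X_L),\,B_t\big)\le C_K\,\mathcal E,$$
*where $C_K$ depends only on $K$ and*
$$\mathcal E=\Big|t-\sum_l|\bar X_l|_2^2\Big|+\sum_l\chi_l^3+\Big(\sum_l\chi_l^4\Big)^{1/2}.$$

Central limit theorems of this kind are classical in fixed dimension [16], and rates in the free setting appear in [17]. What we need is a constant independent of $n$.

The proof adapts the Stein kernel interpolation of Ledoux, Nourdin and Peccati [18]. The kernel comes from infinitesimal rotations, as in Chatterjee and Meckes [19], and is a matrix analogue of the free Stein kernel of [20]. We also use Bismut's integration by parts [21] and the approach to moments of matrix products in [22].

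## 4 TWO FAMILIES OF NONLINEARITIES

Let $\phi\in C^1(\mathbb R)$ have bounded derivative and satisfy $\phi(0)=0$. A nonzero slope at the origin can be scaled to one without changing $J$. We consider the following two families.

| | (S) Sigmoids | (Q) Smoothed ReLUs |
|---|---|---|
| $\phi'(x)$ near $0$ | $1-3ax^2+O(x^4)$, $a>0$ | $1+2ax+O(x^2)$, $a\ne0$ |
| Examples | tanh, erf, arctan, sin | SiLU, GELU, centered softplus |
| $p(z)$ | $c(3z-z^3)$ | $cz^2$ |
| $c$ | $\sigma_0/\sqrt{72}$ | $\operatorname{sgn}(a)\,\sigma_0/4$ |
| $b$ | $\sigma_0/\sqrt6$ | $\sigma_0/4$ |

The last three rows describe the rescaled nonlinearity $\psi(z)=\sigma_w\phi(\sqrt qz)/\sqrt q$ and the rescaled bias $\beta=\sigma_b/\sqrt q$. For large $L$, the equations (1) are solvable and
$$\psi(0)=0,\qquad\psi'(z)=1+\varepsilon p'(z)+O\big(\varepsilon^2(1+z^4)\big),\qquad\beta=b\varepsilon+O(\varepsilon^2).\tag{2}$$

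To verify this, note that the expansions of $\phi'$ hold globally because $\phi'$ is bounded.

- In case (S), $\mu_2/\mu_1^2-1=72a^2q^2(1+O(q))$ and $\sigma_w=1+3aq+O(q^2)$. Hence $aq=c\varepsilon+O(\varepsilon^2)$.
- In case (Q), $\mu_2/\mu_1^2-1=16a^2q(1+O(\sqrt q))$ and $\sigma_w=1+O(q)$. Hence $a\sqrt q=c\varepsilon+O(\varepsilon^2)$.

This gives the expansion of $\psi'$. Next, $\beta^2=\mathbb E\psi'(\mathsf g)^2-\mathbb E\psi(\mathsf g)^2$. The terms linear in $\psi(z)-z$ cancel by Gaussian integration by parts, so
$$\beta^2=\varepsilon^2\,\mathbb E[p'(\mathsf g)^2-p(\mathsf g)^2]+O(\varepsilon^3)=b^2\varepsilon^2+O(\varepsilon^3).$$

## 5 UNIVERSALITY AT EVERY WIDTH

Put $r=1+2/N$ and
$$t_N=\frac{\sigma_0^2(N-2)(N+2)(N+3)}{4(N-1)(N+4)(N+6)},\qquad \kappa_N=\frac{\sigma_0^2(N+2)^2}{3(N+4)(N+6)}+\frac{\sigma_0^2(N-1)}{6(N+2)}.$$
Define the $N\times N$ matrix
$$J_N^\infty=0\oplus\Lambda_\infty B_{t_N},\qquad\log\Lambda_\infty\sim\mathcal N\Big(\frac{\log r+t_N-\kappa_N}{2},\ \frac{\kappa_N}{N-1}\Big),$$
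with $\Lambda_\infty$ independent of $B$. Its law depends only on $N$ and $\sigma_0$.

**Theorem 2 (main theorem).** *There are $C$ and $L_0$, depending only on $\phi$ and $\sigma_0$, such that for all $N\ge3$ and $L\ge L_0$,*
$$d(J,J_N^\infty)\le C\delta,\qquad\delta=\begin{cases}L^{-1/2}+N^{-1/2}L^{-1/4}&\text{in case (S)},\\ L^{-1/2}+N^{-1/2}&\text{in case (Q)}.\end{cases}$$

In particular, for sigmoids $\sup_{N\ge3}d(J,J_N^\infty)\le CL^{-1/4}$.

The geometry behind the proof is as follows. A sigmoidal network pulls its signal onto a sphere within about $\sqrt L$ layers. This collapses the radial direction, which accounts for the zero block. Along the sphere, each layer is a small random deformation, as in an isotropic Brownian flow [23]. The matrix $B_{t_N}$ records the accumulated shear, and $\Lambda_\infty$ records the dilation.

**Corollary 3.**

1. *(Fixed width.) In case (S), for each $N\ge3$, the vector of singular values of $J$ converges in law to that of $J_N^\infty$ as $L\to\infty$.*
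2. *(All joint limits.) In cases (S) and (Q), the empirical eigenvalue distribution of $JJ^T$ converges weakly in probability to $\nu$ whenever $\min(N,L)\to\infty$.*
3. *(Microscopic scale.) In case (S), if $L/N^2\to\infty$, there are couplings under which*
$$\sum_{i=1}^N|s_i(J)-s_i(J_N^\infty)|\longrightarrow0\quad\text{in probability}.$$

The sum in part 3 is not normalized. So in that regime $J$ and $J_N^\infty$ have asymptotically the same operator norm, the same statistics $\sum_if(s_i)$ for Lipschitz $f$, and the same empirical distribution of rescaled gaps $N(s_i-s_{i+1})$.

The next result shows that the exponent in $L^{-1/2}$ cannot be improved. It also shows that the smooth class of [1] splits at finite width, so the bound in case (Q) must contain a term that does not decay with depth.

**Proposition 4.**

1. *In case (S), for every $\theta>0$ and all sufficiently large $L$,*
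$$\liminf_{N\to\infty}d(J,J_N^\infty)\ge L^{-1/2-\theta}.$$
2. *Fix $N$ and let $L\to\infty$. In case (S), $L^{-1/2}\log s_N(J)\to-\sigma_0/\sqrt2$ in probability. In case (Q),*
$$\lim_{s\downarrow0}\limsup_{L\to\infty}\mathbb P\big(s_N(J)<s\big)\le C/N.$$

## 6 DISCUSSION

For sigmoidal networks, the smooth law of [1] is the large-$N$ limit of a family of universal laws, one for each width. Depth removes the dependence on the nonlinearity, and width makes the spectrum deterministic. For smoothed ReLUs, the law of [1] also holds for every relative growth of depth and width.

Several questions remain. We do not know whether the term $N^{-1/2}L^{-1/4}$ can be removed, and we have not identified the fixed-width limit in case (Q). We do not treat the Bernoulli class of [1], or smooth nonlinearities outside (S) and (Q). The latter include those with $\phi''(0)=0<\phi'''(0)$, for which the fixed point in (1) is repelling.

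---

# Supplementary Material

## S1 Proof of the comparison theorem

In this section, constants depend only on $K$. A random matrix is *invariant* if its law is unchanged by orthogonal conjugation. A function is *bi-invariant* if it depends only on singular values.

Let $\mathfrak s$ be the symmetric traceless matrices and $\mathfrak a$ the skew matrices. Both are irreducible under conjugation by $O(n)$, and $\gamma\dim\mathfrak s=n$. Sums over $E$ and $A$ run over orthonormal bases of $\mathfrak s$ and $\mathfrak a$, respectively. With $E_{ij}$ the matrix units and $X\in\mathfrak s$,
$$\gamma\sum_EE^2=I,\qquad\sum_AA\otimes A=\frac12\sum_{i,j}(E_{ij}\otimes E_{ij}-E_{ij}\otimes E_{ji}),\qquad\sum_A[A,[A,X]]=-nX.\tag{S1}$$

For $s\in[0,1]$, set
$$F_l=I+\sqrt sX_l,\qquad P_l=F_1\cdots F_{l-1},\qquad Q_l=F_{l+1}\cdots F_L,\qquad M_s=F_1\cdots F_L.$$

### S1.1 Moments of products

The uniform smoothness inequality [22] states that
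$$\|M+Y\|_p^2\le\|M\|_p^2+(p-1)\|Y\|_p^2\quad\text{if }p\ge2\text{ and }\mathbb E[Y\mid M]=0.$$
If $Y$ is invariant and independent of $M$, the Araki–Lieb–Thirring inequality gives
$$\mathbb E|YM|_p^p\le\mathbb E\operatorname{tr}\big[(Y^TY)^{p/2}(MM^T)^{p/2}\big]=\|Y\|_p^p\|M\|_p^p.$$
For such $Y$ we have $\mathbb EY=yI$, and therefore
$$\|(I+Y)M\|_p^2\le\big((1+y)^2+(p-1)\|Y-yI\|_p^2\big)\|M\|_p^2.$$

For $I+Y=F_l^{\pm1}$ and $p=16$, the factor on the right is at most $1+C\chi_l^2$. For an Euler step of length $h$ in the Itô equation
$$dB=d\Gamma\,B+\frac\gamma2\sum_AA^2B\,dt,$$
with $p=4$, it is at most $1+Ch$, because $\|\Gamma_h\|_4\le C\sqrt h$. Also $\widehat B_u^{-T}$ has the law of $\widehat B_u$. Iterating, and applying Fatou's lemma to the Euler scheme, gives
$$\|P_l^{\pm1}\|_{16}+\|M_s\|_{16}+\|B_u^{\pm1}\|_4\le C\qquad(u\le K).\tag{S2}$$

### S1.2 Smoothing by Brownian motion

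By Kantorovich duality and Mirsky's inequality, it suffices to bound $|\mathbb Ef(M_1)-\mathbb Ef(B_t)|$ for bi-invariant $f$ that are 1-Lipschitz in $|\cdot|_1$. Convolving with a small isotropic Gaussian preserves these properties. So we may assume that $f$ is smooth with bounded derivatives of every positive order. The function $f_u(M)=\mathbb Ef(B_uM)$ is again bi-invariant.

For a tensor $\Sigma=\sum_kY_k\otimes Y_k'$ of traceless matrices, define
$$\mathcal D_\Sigma f(M)=\sum_kd^2f(M)[Y_kM,Y_k'M],\qquad\|\Sigma\|_*^2=\|\Sigma\|_F^2+\Big|\sum_kY_kY_k'\Big|_2^2.$$
This is a Hilbert norm. The tensor $\Omega=\gamma\sum_EE\otimes E$ satisfies $\|\Omega\|_*\le C$.

The skew part of the generator of $B_uM$ is $\frac\gamma2\sum_A\partial_h^2f(e^{hA}M)|_{h=0}$, which vanishes on bi-invariant functions. The backward equation therefore reads
$$\partial_uf_u=\tfrac12\mathcal D_\Omega f_u.\tag{S3}$$

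**Lemma S1.** *For $0<u\le K$, we have $|\mathcal D_\Sigma f_u(M)|\le Cu^{-1/2}\|\Sigma\|_*|M|_4$.*

*Proof.* Let $Y$ be traceless. Perturb $d\Gamma_v$ in the adapted direction $u^{-1}B_vYB_v^{-1}dv$. The Malliavin derivative of $B_u$ in this direction is
$$\int_0^uB_uB_v^{-1}\big(u^{-1}B_vYB_v^{-1}\big)B_v\,dv=B_uY.$$
Integration by parts on Wiener space gives, for smooth $\varphi$ with derivative of polynomial growth,
$$\mathbb E\,d\varphi(B_u)[B_uY]=\mathbb E[\varphi(B_u)\mathcal I(Y)],\qquad\mathcal I(Y)=\frac1{\gamma u}\int_0^u\langle B_vYB_v^{-1},d\Gamma_v\rangle.\tag{S4}$$

The nonnegative quadratic form $Y\mapsto\mathbb E\|B_vYB_v^{-1}\|_F^2$ is conjugation invariant, so it is scalar on each of $\mathfrak s$ and $\mathfrak a$. Its trace on all matrices is $\mathbb E\|B_v\|_F^2\|B_v^{-1}\|_F^2\le Cn^2$, by (S2). Both subspaces have dimension at least $n^2/4$, so the form is at most $C\|Y\|_F^2$ on traceless $Y$. The Itô isometry then gives
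$$\mathbb E\,\mathcal I(Y)^2\le Cn\|Y\|_F^2/u.$$

Apply (S4) with $Y=Y_k$ and $\varphi(B)=df(BM)[BY_k'M]$, and sum over $k$:
$$\mathcal D_\Sigma f_u(M)=\mathbb E\,df(B_uM)\Big[B_u\Big(\sum_k\mathcal I(Y_k)Y_k'-\sum_kY_kY_k'\Big)M\Big].$$
Choosing the $Y_k'$ orthonormal shows that $\|\sum_k\mathcal I(Y_k)Y_k'\|_2^2\le C\|\Sigma\|_F^2/u$. Since $|df[Y]|\le|Y|_1$, Hölder's inequality with exponents $4,2,4$ finishes the proof. ∎

### S1.3 Interpolation

Let $\Psi(s)=\mathbb Ef_{(1-s)t}(M_s)$, so that $\Psi(0)=\mathbb Ef(B_t)$ and $\Psi(1)=\mathbb Ef(M_1)$. Fix $s\in(0,1)$, and write $\varphi=f_{(1-s)t}$ and $M=M_s$. By (S3),
$$\Psi'(s)=-\frac t2\,\mathbb E\mathcal D_\Omega\varphi(M)+\frac1{2\sqrt s}\sum_l\mathbb E\,d\varphi(M)[P_lX_lQ_l].\tag{S5}$$
Write $P\cdot(Y\otimes Y')=PYP^{-1}\otimes PY'P^{-1}$. We need two identities.

First, replacing $X_l$ by $e^{hA}X_le^{-hA}$ leaves $\mathbb E\varphi(M)$ unchanged. Differentiate twice at $h=0$, sum over $A$, and use (S1). This gives
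$$\frac1{\sqrt s}\,\mathbb E\,d\varphi(M)[P_lX_lQ_l]=\mathbb E\mathcal D_{P_l\cdot\Theta_l}\varphi(M),\qquad\Theta_l=\frac1n\sum_A\big([A,X_l]F_l^{-1}\big)^{\otimes2}.\tag{S6}$$
The factors in $\Theta_l$ are traceless because $X_l$ commutes with $F_l$.

Second,
$$\mathbb E\mathcal D_\Omega\varphi(M)=\mathbb E\mathcal D_{P_l\cdot\Omega}\varphi(M).\tag{S7}$$
This follows from Gelfand's transposition argument. The function $\tilde\varphi(P)=\mathbb E\varphi(PF_lQ_l)$ is bi-invariant, because $F_lQ_l$ is invariant. Let $H=I+hG$, where $G$ is an independent centered Gaussian in $\mathfrak s$ with covariance $\Omega$. Then $P\mapsto\mathbb E\tilde\varphi(HP)$ is also bi-invariant. Bi-invariant functions are unchanged by transposition, so
$$\mathbb E\tilde\varphi(HP)=\mathbb E\tilde\varphi(HP^T)=\mathbb E\tilde\varphi(PH).$$
Taking two derivatives at $h=0$, with $P=P_l$, gives (S7).

Put $\tau_l=|\bar X_l|_2^2$. Equations (S5)–(S7) yield
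$$\Psi'(s)=\tfrac12\,\mathbb E\mathcal D_\Sigma\varphi(M),\qquad\Sigma=\Big(\sum_l\tau_l-t\Big)\Omega+\sum_lP_l\cdot(\Theta_l-\tau_l\Omega).\tag{S8}$$

### S1.4 Size of the error tensor

For any matrices $G_1,\dots,G_4$, with $\|\cdot\|_*$ given by the same formula,
$$\Big\|\frac1n\sum_AG_1AG_2\otimes G_3AG_4\Big\|_*\le C\prod_{i=1}^4|G_i|_8.\tag{S9}$$
Indeed, (S1) splits the tensor into two. Their Frobenius norms are $|G_1G_3^T|_2|G_2^TG_4|_2$ and $|G_1G_4|_2|G_3G_2|_2$. Their contractions are $n^{-1}G_1(G_2G_3)^TG_4$ and $\operatorname{tr}(G_2G_3)G_1G_4$. Hölder's inequality bounds all four.

Let $\Theta_l^0=\frac1n\sum_A[A,X_l]^{\otimes2}$. Expand the commutators, and use $F_l^{-1}=I-\sqrt sX_lF_l^{-1}$ and $\|F_l^{-1}\|_{\rm op}\le2$. In the resulting applications of (S9), each $G_i$ contains at most two factors $X_l$. With $\pi_l=|P_l|_{16}^2|P_l^{-1}|_{16}^2$, we obtain
$$\|P_l\cdot\Theta_l^0\|_*\le C\chi_l^2\pi_l,\qquad\|P_l\cdot(\Theta_l-\Theta_l^0)\|_*\le C\chi_l^3\pi_l.$$
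By (S2), $\mathbb E\pi_l^2\le C$.

Irreducibility of $\mathfrak s$ shows that $\mathbb E\Theta_l^0$ is a multiple of $\Omega$. As operators on $\mathfrak s$, these two tensors have traces $\frac1n\sum_A\|[A,X_l]\|_F^2=n\tau_l$ and $n$. Hence $\mathbb E\Theta_l^0=\tau_l\Omega$.

The tensors $P_l\cdot(\Theta_l^0-\tau_l\Omega)$ are therefore martingale differences in a Hilbert space, with second moments at most $C\chi_l^4$. It follows that $(\mathbb E\|\Sigma\|_*^2)^{1/2}\le C\mathcal E$. Now (S8), Lemma S1 and (S2) give
$$|\Psi'(s)|\le C\mathcal E(1-s)^{-1/2}.$$
Integration over $s$ proves Theorem 1. ∎

## S2 Geometry of one layer

From now on, constants depend only on $\phi$ and $\sigma_0$, and $L$ is large. The rescaled signal $y^l=\sigma_wx^l/\sqrt q$ obeys
$$y^l=\psi(O_ly^{l-1}+\beta g_l),\qquad|y^0|^2/N=1-\beta^2,\qquad J=\partial y^L/\partial y^0.$$

### S2.1 Notation

Fix $R\in[1/4,4]$, which represents $|y^{l-1}|^2/N$. Let $e$ be uniform on the unit sphere and let $g$ be an independent standard Gaussian vector. Put $\omega=\sqrt Ne$ and $m_k=\frac1N\sum_i\omega_i^k$. Define the vector $v$ and the diagonal matrix $H$ by
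$$\psi(\sqrt R\,\omega+\beta g)=\sqrt{NR}\,(e+v),\qquad I+H=\operatorname{diag}\psi'(\sqrt R\,\omega+\beta g).$$
Thus $H$ is the derivative of $v$ with respect to $e\in\mathbb R^N$.

Let $\Xi=\frac1N\sum_i(1+|\omega_i|+|g_i|)^{200}$. By Jensen's inequality, every moment of $\Xi$ is bounded uniformly in $N$. We write $\mathcal O(\varepsilon^j)$ for a quantity bounded by $C\varepsilon^j\Xi^C$, measuring vectors by length and matrices by $|\cdot|_2$. Applying (2) in each coordinate gives
$$|v|+|He|+|H|_{32}\le C\varepsilon\Xi,\qquad|Hv|\le C\varepsilon^2\Xi,$$
$$v=\varepsilon\,\frac{p(\sqrt R\,\omega)+bg}{\sqrt{NR}}+\mathcal O(\varepsilon^2),\qquad H=\varepsilon\operatorname{diag}p'(\sqrt R\,\omega)+\mathcal O(\varepsilon^2).\tag{S10}$$
The last remainder is also $\mathcal O(\varepsilon^2)$ when applied to $e$.

Call the layer *good* if $\Xi\le\varepsilon^{-1/4}$. A layer is bad with probability $O(\varepsilon^k)$ for every $k$. Hence the bad event contributes $O(\varepsilon^k)$ to the expectation of any $\mathcal O(1)$ quantity. We use this below without further comment.

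Set $\Pi=I-ee^T$ and
$$v_0=e\cdot v,\quad v_\perp=\Pi v,\quad w=\Pi He,\quad H_\perp=\Pi H\Pi|_{e^\perp},\quad\eta=\operatorname{tr}H_\perp,\quad\zeta=\eta-v_0.$$

### S2.2 Spherical moments

The leading term of $v$ in (S10) is $\varepsilon$ times the Euclidean gradient of a polynomial $\Phi(e)$. On the sphere, up to a constant,
$$\Phi=\Phi_1-\frac{cR}4m_4\ \text{ in case (S)},\qquad\Phi=\Phi_1+\frac{c\sqrt R}3m_3\ \text{ in case (Q)},$$
where $\Phi_1=b\,g\cdot e/\sqrt{NR}$. Let $\nabla$ and $\Delta$ denote spherical derivatives, and let a subscript $0$ on a matrix denote its traceless part. Up to errors $\mathcal O(\varepsilon^2)$,
$$v_\perp=\varepsilon\nabla\Phi,\qquad\zeta=\varepsilon\Delta\Phi/n,\qquad(H_\perp)_0=\varepsilon(\nabla^2\Phi)_0.\tag{S11}$$

Define $\kappa(R)=\mathbb E(\Delta\Phi)^2/n$ and $t(R)=\mathbb E|(\nabla^2\Phi)_0|_2^2$. Bochner's identity on the sphere states that $\mathbb E(\Delta\Phi)^2=\mathbb E\|\nabla^2\Phi\|_F^2+(n-1)\mathbb E|\nabla\Phi|^2$. It gives
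$$t(R)=\frac{n-1}n\big(\kappa(R)-\mathbb E|\nabla\Phi|^2\big).\tag{S12}$$

We have $\Delta\Phi_1=-n\Phi_1$ and $\mathbb E\Phi_1^2=b^2/(NR)$. So $\Phi_1$ contributes $nb^2/(NR)$ to both $\kappa(R)$ and $\mathbb E|\nabla\Phi|^2$. Cross terms vanish on averaging over $g$.

*Case (S).* The standard moments of a uniform point on the sphere give
$$\mathbb Em_4=\frac3r,\qquad\operatorname{Var}m_4=\frac{24n}{r^2(N+4)(N+6)}.$$
Also $\Delta m_4=-4(N+2)(m_4-3/r)$. Substituting $c^2=\sigma_0^2/72$ and $b^2=\sigma_0^2/6$, we find
$$\kappa(R)=\frac{\sigma_0^2N^2R^2}{3(N+4)(N+6)}+\frac{\sigma_0^2n}{6NR},\qquad t(R)=t_N\frac{R^2}{r^2}.$$
In particular, $\kappa(r)=\kappa_N$.

*Case (Q).* Here
$$\Delta(\Phi-\Phi_1)=c\sqrt R\sum_i\Big(2\omega_i-\frac{N+1}N\omega_i^3\Big).$$
Odd functions of distinct coordinates are uncorrelated, and the moments of $\omega_1$ are Gaussian up to $O(1/N)$. Since $b^2=c^2=\sigma_0^2/16$, we get, up to $O(1/N)$,
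$$\kappa(R)=c^2(7R+1/R),\qquad\mathbb E|\nabla\Phi|^2=c^2(3R+1/R),\qquad t(R)=4c^2R.$$

Since $t_N=\sigma_0^2/4+O(1/N)$ and $\kappa_N=\sigma_0^2/2+O(1/N)$, in both cases
$$|t(R)-t_N|+|\kappa(R)-\kappa_N|\le C(|R-r|+\delta).\tag{S13}$$

### S2.3 Block decomposition

Suppose the layer is good. Write the new direction as
$$e'=\frac{e+v}{|e+v|}=(\cos\vartheta)e+\tilde v,\qquad\tilde v=\frac{v_\perp}{|e+v|}.$$
Let $\mathcal T$ be the rotation in the plane of $e$ and $e'$ that takes $e$ to $e'$. Then
$$\mathcal T\Pi=\Pi-\Big(e+\frac{\tilde v}{1+\cos\vartheta}\Big)\tilde v^T.$$

Decompose $\mathcal T^T(I+H)$ along $\mathbb Re\oplus e^\perp$. Its corner is $1+e\cdot He+\mathcal O(\varepsilon^2)$, and its two off-diagonal vectors are $\mathcal O(\varepsilon)$. Its main block is
$$\mathsf A=I+H_\perp-v_\perp\big(w+\tfrac12v_\perp\big)^T+\mathcal O(\varepsilon^3).$$
Put $\ell=\operatorname{tr}\mathsf A$ and $\lambda=\log(\ell/|e+v|)$. Both $\ell$ and $|e+v|$ are $1+O(\varepsilon^{3/4})$. Write
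$$\ell^{-1}\mathcal T^T(I+H)=\begin{pmatrix}\alpha&u'^T\\u&I+\bar Z\end{pmatrix},\qquad\operatorname{tr}\bar Z=0.\tag{S14}$$

Let $\widehat H$ be $H$ with its entries of modulus above $1/4$ set to zero, and let $\bar X=(\widehat H_\perp)_0$. Then $\bar X$ is symmetric and traceless, with operator norm at most $1/2$. Moreover $|H-\widehat H|_2\le4|H^2|_2=\mathcal O(\varepsilon^2)$.

On a bad layer, we instead define the matrix (S14) to be $I$, and set $\ell=1$, $\lambda=0$ and $\bar X=0$. In all cases,
$$|u|+|u'|+|\bar X|_{32}=\mathcal O(\varepsilon),\qquad\bar Z-\bar X=\mathcal O(\varepsilon^2),\qquad\mathbb E|\bar X|_2^2=\varepsilon^2t(R)+O(\varepsilon^3).\tag{S15}$$

On a good layer,
$$\alpha=1+\frac Nn(e\cdot He-\operatorname{tr}H)+\mathcal O(\varepsilon^2).$$
In case (S), the first-order term is $-3c\varepsilon R\frac Nn(m_4-1)$, with mean $-6c\varepsilon R/r$. In case (Q), it is odd in $\omega$. Thus, for some $c_1>0$,
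$$\mathbb E\alpha^2\le1-c_1\varepsilon\ \text{ in case (S)},\qquad\mathbb E\alpha^2\le1+C\varepsilon^2\ \text{ in case (Q)}.\tag{S16}$$

The next lemma shows that the dilation has no drift of order $\varepsilon$ at any width. Such a drift would diverge over $L$ layers.

**Lemma S2.** *We have $\|\lambda-\varepsilon\Delta\Phi/n\|_2\le C\varepsilon^2$ and*
$$\mathbb E\lambda=\tfrac12\varepsilon^2\big(t(R)-\kappa(R)\big)+O(\varepsilon^3).$$

*Proof.* On a good layer, $\log|e+v|=v_0-\frac12v_0^2+\frac12|v_\perp|^2+\mathcal O(\varepsilon^3)$. Expanding $\log\ell$ as well gives
$$\lambda=\zeta-\tfrac12\eta^2+\tfrac12v_0^2-\frac1nv_\perp\cdot(w+v_\perp)-\frac{n-1}{2n}|v_\perp|^2+\mathcal O(\varepsilon^3).$$
With (S11), this proves the first claim.

For fixed $g$, we have the exact identities $\operatorname{div}v_\perp=n\zeta$ and $\nabla v_0=w+v_\perp$ on the sphere. The divergence theorem, applied to $v_\perp$ and to $v_0v_\perp$, gives
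$$\mathbb E\zeta=0,\qquad\mathbb E[v_\perp\cdot(w+v_\perp)]=-n\,\mathbb E[v_0\zeta].$$
Therefore
$$\mathbb E\lambda=-\tfrac12\mathbb E\zeta^2-\frac{n-1}{2n}\mathbb E|v_\perp|^2+O(\varepsilon^3).$$
Now use (S11) and (S12). ∎

## S3 Propagation through the network

### S3.1 Factorization

We use the observation, also central to [4], that conditioning a Haar matrix on the image of one vector leaves a Haar rotation of the complement.

Take independent triples $(e_l,g_l,U_l)$, with $e_l$ uniform, $g_l$ Gaussian and $U_l$ Haar on $O(n)$, all mutually independent. Define a chain by $R_0=1-\beta^2$ and the following rule, using Sec. S2 with $R=R_{l-1}$:

- On a good layer, $R_l$ is the point of $[1/4,4]$ nearest to $R_{l-1}|e_l+v_l|^2$.
- On a bad layer, $R_l=R_{l-1}$.

The chain and all quantities of Sec. S2 depend only on the pairs $(e_l,g_l)$. Let $\mathcal G$ be the event that every layer is good and every $R_l$ lies in $(1/4,4)$. Write $\mathbb E_{l-1}$ for expectation given the first $l-1$ triples.

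Choose measurably an orthogonal matrix $\mathcal S(e)$ with first column $e$. Express (S14) and $\bar X_l$ in the basis $\mathcal S(e_l)$. Let $K_l$ be the matrix (S14) conjugated by $1\oplus U_l$, and put $X_l=U_l^T\bar X_lU_l$ and $Z_l=U_l^T\bar Z_lU_l$.

Start from an orthogonal $\mathcal R_0$ with first column $y^0/|y^0|$, and set
$$O_l=\mathcal S(e_l)(1\oplus U_l)\mathcal R_{l-1}^T,\qquad\mathcal R_l=\mathcal T_l\,\mathcal S(e_l)(1\oplus U_l),$$
with $\mathcal T_l=I$ on bad layers. Given the past, $O_l$ is Haar and independent of $g_l$, so this construction realizes the network. On $\mathcal G$, induction shows that $y^l=\sqrt{NR_l}\,e_l'$. Hence, on $\mathcal G$,
$$\mathcal R_L^TJ\mathcal R_0=\Lambda K_L\cdots K_1,\qquad\Lambda:=\sqrt{R_L/R_0}\,\exp\sum_l\lambda_l.\tag{S17}$$

### S3.2 The radius

**Lemma S3.** *With $\xi_l=\log(R_l/r)$,*
$$\mathbb P(\mathcal G^c)+\mathbb E\xi_L^2+\frac1L\sum_{l<L}\mathbb E\xi_l^2\le C\delta^2.$$

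*Proof.* Bad layers have total probability $O(\varepsilon^2)$, and $|\xi_0|\le C(1/N+\varepsilon^2)$. Let $\iota_l=\log|e_l+v_l|^2$ on good layers, and $\iota_l=0$ otherwise. Then $|\xi_l|\le|\xi_{l-1}+\iota_l|$ and $|\iota_l|\le C\varepsilon^{3/4}$.

*Case (S).* On a good layer, $\iota_l=2\varepsilon\big(c(3-Rm_4)+\Phi_1\big)+\mathcal O(\varepsilon^2)$. Its conditional mean is
$$6c\varepsilon(1-e^{\xi_{l-1}})+O(\varepsilon^2),$$
and its conditional variance is at most $C(\varepsilon^2/N+\varepsilon^4)$. Since $\xi_{l-1}$ is bounded, after decreasing $c_1$ we get
$$\mathbb E_{l-1}\xi_l^2\le(1-c_1\varepsilon)\xi_{l-1}^2+C(\varepsilon^3+\varepsilon^2/N).$$
Thus $\mathbb E\xi_l^2\le e^{-c_1\varepsilon l}\xi_0^2+C(\varepsilon^2+\varepsilon/N)$. This gives the moment bounds, since $L^{-1}\sum_le^{-c_1\varepsilon l}\le C\varepsilon$.

Because $1<r\le5/3$, the drift is at most $-c_1\varepsilon$ when $R\ge2$ and at least $c_1\varepsilon$ when $R\le1/2$. Suppose the chain reaches $4$ or $1/4$, and consider its last passage from $2$ or $1/2$, lasting $m$ steps. Over those steps, the martingale part of $\sum\iota_l$ has modulus at least $\frac12+c_1\varepsilon m\ge\sqrt{2c_1\varepsilon m}$. Azuma's inequality and a union bound over intervals bound the probability by $2L^2\exp(-\varepsilon^{-1/2}/C)$, which is $O(\varepsilon^2)$.

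*Case (Q).* We have
$$x:=|e+v|^2-1=2\varepsilon(c\sqrt R\,m_3+\Phi_1)+\mathcal O(\varepsilon^2),$$
so $\mathbb Ex^2\le C\varepsilon^2\delta^2$.

Write $\psi(z)^2=z^2+2c\varepsilon z^3+\varepsilon^2h(z)$. By (2), $h'$ has polynomial growth, uniformly in $L$. The fixed point equation in (1) says that $\beta^2+\varepsilon^2\mathbb Eh(\mathsf g)=0$. The variable $z=\sqrt R\,\omega_1+\beta g_1$ is symmetric, so
$$R\,\mathbb Ex=\varepsilon^2\big(\mathbb Eh(z)-\mathbb Eh(\mathsf g)\big).$$
Realizing $\omega$ as a normalized Gaussian vector gives a coupling with $\|\omega_1-\mathsf g\|_2\le CN^{-1/2}$. Hence $|\mathbb Ex|\le C\varepsilon^2(|R-1|+\delta)$.

On good layers $|\iota_l-x|\le x^2$. It follows that
$$\mathbb E_{l-1}(\xi_l^2+\delta^2)\le(1+C\varepsilon^2)(\xi_{l-1}^2+\delta^2).$$
So $(1+C\varepsilon^2)^{-l}(\xi_l^2+\delta^2)$ is a nonnegative supermartingale with initial value $O(\delta^2)$. This gives the moment bounds, and the maximal inequality gives the exit probability. ∎

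### S3.3 Removing the radial direction

**Lemma S4.** *With $M=(I+X_L)\cdots(I+X_1)$, we have $\|K_L\cdots K_1-0\oplus M\|_2\le C\delta$.*

*Proof.* Let $\rho_l$ be the first row of $K_l\cdots K_1$, and let $T_l$ consist of the other rows. Then
$$\rho_l=\alpha_l\rho_{l-1}+u_l'^TU_lT_{l-1},\qquad T_l=(I+Z_l)T_{l-1}+U_l^Tu_l\rho_{l-1}.$$
Average first over $U_l$. The quantities $U_l^Tu_l$, $U_l^Tu_l'$, $Z_l$ and $X_l$ have mean zero. For fixed $T$, $u'$ and $Y$,
$$\mathbb E|u'^TUT|^2=|u'|^2\|T\|_F^2/n,\qquad\mathbb E\|U^TYUT\|_F^2=|Y|_2^2\|T\|_F^2.$$

Put $\mathsf x_l=\mathbb E|\rho_l|^2$ and $\mathsf y_l=\mathbb E\|T_l\|_F^2/n$, and let $\bar\alpha$ be the bound in (S16). By (S15),
$$\mathsf x_l\le\bar\alpha\,\mathsf x_{l-1}+C\varepsilon^2\mathsf y_{l-1},\qquad\mathsf y_l\le(1+C\varepsilon^2)\mathsf y_{l-1}+C\varepsilon^2\mathsf x_{l-1}.$$
Hence $\mathsf x_l+\mathsf y_l\le C$ for $l\le L$. In case (S), it follows further that $\mathsf x_l\le e^{-c_1\varepsilon l}+C\varepsilon$.

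Now let $D_l=T_l-(I+X_l)\cdots(I+X_1)T_0$. Then
$$D_l=D_{l-1}+X_lD_{l-1}+(Z_l-X_l)T_{l-1}+U_l^Tu_l\rho_{l-1}.$$
The last three terms have conditional mean zero. So $\mathsf d_l=\mathbb E\|D_l\|_F^2/n$ satisfies
$$\mathsf d_l\le(1+C\varepsilon^2)\mathsf d_{l-1}+C\varepsilon^4+C\varepsilon^2\mathsf x_{l-1}/n,\qquad\mathsf d_0=0.$$
The squared norm in the lemma is at most
$$\mathsf d_L+\frac{\mathsf x_L}N\le C\Big(\varepsilon^2+\frac{\varepsilon^2}N\sum_{l<L}\mathsf x_l+\frac{\mathsf x_L}N\Big)\le C\delta^2.\qquad∎$$

### S3.4 The scalar factor

**Lemma S5.** *We have $\|\Lambda\|_2\le C$, and there is a coupling with $\mathbb E|\Lambda-\Lambda_\infty|\le C\delta$.*

*Proof.* Since $|\lambda_l|\le1$, Lemma S2 gives $\mathbb E_{l-1}e^{2\lambda_l}\le1+C\varepsilon^2$. This proves the first claim.

Let $Y_l(R)$ be $\Delta\Phi/n$ evaluated at $(e_l,g_l,R)$. It is centered, with variance $\kappa(R)/n$. Split $\lambda_l-\varepsilon Y_l(R_{l-1})$ into its conditional mean and a martingale difference of $L^2$ norm $O(\varepsilon^2)$. Lemmas S2 and S3, with (S13), give
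$$\Big\|\log\Lambda-\frac{\log r+t_N-\kappa_N}2-\varepsilon\sum_lY_l(R_{l-1})\Big\|_2\le C\delta.$$
It remains to couple the sum with $\mathcal N(0,\kappa_N/n)$ to within $C\delta$ in $L^2$. In case (Q), both have $L^2$ norm at most $CN^{-1/2}\le C\delta$, so any coupling works.

In case (S),
$$Y_l(R)=cR\,\frac{N+2}n\Big(m_4-\frac3r\Big)-\frac{b\,g\cdot e}{\sqrt{NR}}.$$
Thus $\|Y_l(R)-Y_l(r)\|_2\le C|R-r|$. By orthogonality of martingale differences and Lemma S3, replacing each $R_{l-1}$ by $r$ costs $C\delta$ in $L^2$.

The $Y_l(r)$ are i.i.d., with variance of order $1/N$ and fourth moment $O(N^{-2})$. For the latter bound, write a standard Gaussian vector as $G=\varrho\,\omega$, with $\varrho^2=|G|^2/N$ independent of $\omega$. Then
$$\varrho^4(m_4-3)=\frac1N\sum_iG_i^4-3\varrho^4.$$
The right side has $L^4$ norm $O(N^{-1/2})$, while $\|\varrho^4\|_4\ge1$. So $\|m_4-3\|_4\le CN^{-1/2}$.

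Rio's theorem [24] states that a normalized sum of $L$ i.i.d. centered variables $Y$ of variance one is within $C(\mathbb EY^4/L)^{1/2}$ of a standard Gaussian in quadratic Wasserstein distance. This provides the required coupling.

In both cases $\|\log\Lambda-\log\Lambda_\infty\|_2\le C\delta$. Finally, apply Cauchy–Schwarz to
$$|\Lambda-\Lambda_\infty|\le(\Lambda+\Lambda_\infty)\,|\log\Lambda-\log\Lambda_\infty|.\qquad∎$$

## S4 Proof of the main theorem

By (S17), Lemmas S3–S5 and Cauchy–Schwarz,
$$d(J,\,0\oplus\Lambda M)\le\mathbb P(\mathcal G^c)+\|\Lambda\|_2\,\|K_L\cdots K_1-0\oplus M\|_2\le C\delta.\tag{S18}$$

Condition on all pairs $(e_l,g_l)$. This fixes $\Lambda$ and the $\bar X_l$, while the $U_l$ remain independent Haar matrices. We check the hypotheses of Theorem 1 with $t=t_N$, which is bounded above and away from zero uniformly in $N$.

By (S15), $\chi_l\le C\varepsilon\Xi_l^C$, and the $\Xi_l$ are i.i.d. For a large fixed $K$, Chebyshev's inequality gives $\mathbb P(\sum_l\chi_l^2>K)\le C\varepsilon^2$. The last two terms of $\mathcal E$ have $L^2$ norm $O(\varepsilon)$. So does the martingale part of $\sum_l|\bar X_l|_2^2$. Its predictable part is
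$$\frac1L\sum_lt(R_{l-1})+O(\varepsilon),$$
which is within $C\delta$ of $t_N$ in $L^2$, by (S13) and Lemma S3. Hence $\|\mathcal E\|_2\le C\delta$.

Let $B$ be independent of $\Lambda$. Applying Theorem 1 conditionally and averaging gives
$$d(0\oplus\Lambda M,\ 0\oplus\Lambda B_{t_N})\le C\varepsilon^2+C\,\mathbb E[\Lambda\mathcal E]\le C\delta.\tag{S19}$$
Lemma S5 and (S2) give
$$d(0\oplus\Lambda B_{t_N},\ J_N^\infty)\le\mathbb E|\Lambda-\Lambda_\infty|\;\mathbb E|B_{t_N}|_1\le C\delta.\tag{S20}$$
Adding (S18)–(S20) proves Theorem 2. ∎

## S5 Consequences and sharpness

### S5.1 Proof of Corollary 3

Part 1 holds because, for fixed $N$, the metric $d$ metrizes convergence in law. Part 3 follows from Markov's inequality, since
$$N\delta=N/\sqrt L+(N/\sqrt L)^{1/2}\longrightarrow0.$$

For part 2, it suffices to find the limiting spectrum of $J_N^\infty$. Put $t=\sigma_0^2/4$. Apply Theorem 1 to $k$ factors whose $\bar X_l$ have equally many eigenvalues $\pm\sqrt{t/k}$, with one zero if $n$ is odd. Their product is within $C(k^{-1/2}+1/N)$ of $B_{t_N}$.

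As $N\to\infty$, the squared singular values of this product have a limiting law with S-transform $S_k^k$, where $S_k$ is the S-transform of $(1\pm\sqrt{t/k})^2$. This two-point law has mean $1+t/k$, variance $4t/k$, and higher free cumulants $O(k^{-3/2})$. Thus $S_k(z)^k\to e^{-t-4tz}$ coefficientwise. The moments therefore converge to those of a compactly supported law, which implies weak convergence.

Letting $k\to\infty$ identifies the limiting law of $B_{t_N}B_{t_N}^T$. Finally, $\Lambda_\infty^2\to e^{-t}$ in probability, and this dilation changes the S-transform to $e^{-4tz}=e^{-\sigma_0^2z}$. ∎

### S5.2 Proof of Proposition 4

*Part 1.* Fix a large $L$ and let $N\to\infty$. The spectrum of $JJ^T$ converges in probability to the law $\nu_L$ with S-transform $S^L$, where $S$ is the S-transform of $\psi'(\mathsf g)^2$. This is the fixed-depth formula of [4, 5], and under our hypotheses it follows from (S17). Indeed, the law of large numbers gives $R_l\to1-\beta^2$ and $\mathbb P(\mathcal G)\to1$, and the spectrum of $I+H_l$ converges to the law of $\psi'(\mathsf g)$. Each $\ell_lK_l$ is a bounded-rank perturbation of $0\oplus U_l^T(I+H_{l,\perp})U_l$, so asymptotic freeness applies.

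The law of $\psi'(\mathsf g)^2=1+6c\varepsilon(1-\mathsf g^2)+\cdots$ has free cumulants
$$k_1=1,\qquad k_2=\sigma_0^2\varepsilon^2,\qquad k_3=-8(6c\varepsilon)^3+O(\varepsilon^4),\qquad k_j=O(\varepsilon^j)\ \ (j\ge4).$$
Moreover,
$$\log S(z)=-k_2z+\big(\tfrac32k_2^2-k_3\big)z^2+\cdots.$$
Each coefficient of $L\log S$ is bounded, so each moment of $\nu_L$ is bounded in $L$. The first two moments equal those of $\nu$. The third differs by
$$Lk_3+O(\varepsilon^2)=-2\sqrt2\,\sigma_0^3\varepsilon+O(\varepsilon^2).$$

Take any coupling of $s,s'\ge0$ with $s^2\sim\nu_L$ and $s'^2\sim\nu$. For $0<\theta'<1$, Hölder's inequality gives
$$\sigma_0^3\varepsilon\le\mathbb E|s^6-s'^6|\le C_{\theta'}\big(\mathbb E|s-s'|\big)^{1-\theta'}.$$
The average $\frac1N\sum_i|s_i-s_i'|$ is the $W_1$ distance between empirical laws, which is lower semicontinuous under weak convergence. Taking $\theta'$ small proves the claim.

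*Part 2.* Fix $N$. On a good layer, with a remainder that may now depend on $N$,
$$\log\det(I+H)=\varepsilon\sum_ip'(\sqrt R\,\omega_i)+\mathcal O(\varepsilon^2).$$

In case (S), the sum over $i$ equals $3cN(1-R)$. By Lemma S3,
$$L^{-1/2}\log|\det J|\longrightarrow3cN(1-r)=-\sigma_0/\sqrt2$$
in probability. By Corollary 3, the logarithms of the largest $N-1$ singular values are tight. The claim follows.

In case (Q), the sum over $i$ has conditional mean zero. Summing over layers shows that $\log|\det J|$ is tight on $\mathcal G$. So is $\|J\|_F$, by (S17) and the moment bounds in the proofs of Lemmas S4 and S5. Since $s_N(J)\ge|\det J|/\|J\|_F^{N-1}$, the limit in the statement is at most $\limsup_L\mathbb P(\mathcal G^c)$. By Lemma S3, this is at most $C/N$, with $C$ independent of $N$. ∎
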